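\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\floatname{algorithm}{Procedure}

\newcommand{\R}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\bA}{\mathbf A}
\newcommand{\ba}{\mathbf a}
\newcommand{\bD}{\mathbf D}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BG}{\mathsf{BG}}
\DeclareMathOperator*{\median}{median}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\title{\bf A Short Proof of Recovery for Sparse Gaussian ICA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In independent component analysis one observes $X=\bA S$ and seeks the mixing matrix $\bA$. For Gaussian $S$ this is impossible in general, but Abrahamsen and Rigollet showed that a sparse Bernoulli-Gaussian $\bA$ can be estimated efficiently from the sample covariance matrix. We give a short proof of their theorem, with the same range of sparsity, sample size and running time, and a slightly smaller error. The proof consists of one binomial counting argument and one deterministic argument about medians. It uses no deflation.
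\end{abstract}

\section{Introduction}

Independent component analysis (ICA) explains a random vector $X\in\R^r$ as a mixture
\[X=\bA S\]
of $s$ independent sources, the coordinates of $S$. The task considered here is to estimate $\bA\in\R^{r\times s}$, where $s$ may exceed $r$. The classical theory allows at most one Gaussian source~\cite{Com94}. If $S$ is standard Gaussian, the law of $X$ reveals only $\bA\bA^\top$, and a further assumption is needed to single out $\bA$ among the square roots of this matrix.

\paragraph{Previous work.}
Abrahamsen and Rigollet~\cite{AR18} take $\bA$ to be sparse and random. They pick two rows of the covariance matrix, locate the coordinates on which these rows are proportional, and obtain the direction of a column of $\bA$ by taking medians over these coordinates. They then estimate its length, subtract its contribution from the covariance matrix, and repeat. Their analysis has four parts: a bound on overlaps of supports, a bound on accidental proportionality that is uniform over all slopes, a martingale analysis of deflation on exact input, and a separate perturbation analysis of one step. We know of no other proof of their theorem. Later work gives identifiability criteria for deterministic sparsity patterns~\cite{NZDZ23,SKPD25}.

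Growing a cluster from a correlated pair is also a standard device in dictionary learning and sparse matrix factorization~\cite{AAN13,ABGM13,AGM14,NP13}. In particular, Agarwal, Anandkumar and Netrapalli~\cite{AAN13} keep a cluster only if most of its pairs are correlated, and Neyshabur and Panigrahy~\cite{NP13} prune clusters in a similar way. These two papers require much sparser matrices than~\cite{AR18}.

\paragraph{Our contribution.}
We reprove the main theorem of~\cite{AR18} by working with the \emph{triads} $\Sigma_{uv}\Sigma_{uk}/\Sigma_{vk}$ of the covariance matrix. The triad is the classical formula for a squared loading in a one-factor model~\cite{Spe27,AndRub56}. Three things become simpler.
\begin{itemize}
\item All the structure we need from $\bA$ comes from one argument: fix at most two rows and count the other rows of a given kind. Each count is binomial, and no supremum over slopes is taken.
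\item The most frequent triad already gives the scale of the column. One calculation, made directly on the noisy input, replaces the exact analysis, the perturbation analysis and the analysis of the rescaling.
\item The input is never modified. Errors cannot pass from one column to the next, and coupon collecting replaces the analysis of deflation.
\end{itemize}
The new step uses the symmetry of a triad in $v$ and $k$. It lets us charge each accidental triad to whichever of $v,k$ shares fewer sources with $u$. As a result the proof covers every starting pair, and the whole loop, in the presence of noise. (In~\cite{AR18} the loop is analyzed on exact input, and noise is analyzed for a pair sharing exactly one source.)

From~\cite{AR18} we keep the ideas of the mode and the median, the overlap sets, and the anti-concentration of a ratio of Gaussians. Our density test is modelled on~\cite{AAN13,NP13}, and charging an edge to its lower endpoint is a familiar device in graph algorithms~\cite{CN85}. We quote only two textbook tail bounds and the fact that medians can be found in linear time.

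\paragraph{Notation.}
Let $[r]=\{1,\dots,r\}$ and $|M|_\infty=\max_{i,j}|M_{ij}|$. The support of column $j$ of $\bA$ is $I_j\subset[r]$, and the support of row $i$ is $R_i\subset[s]$. We write $x=ye^{\pm t}$ to mean that $x=ye^{t'}$ for some $|t'|\le t$.

\section{Statistical model}

We observe $n$ independent samples $X_1,\dots,X_n$ from $\mathcal N(0,\bSigma)$, where
\[\bSigma=\bA\bA^\top+\bD_\sigma\]
and $\bD_\sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2)$ is the unknown covariance of the noise. The law of $\ol\bSigma=\frac1n\sum_tX_tX_t^\top$, given $\bA$, is denoted $\mathcal W(\bSigma,n)$.

\begin{definition}
We write $\bA\sim\BG(r,s,\theta)$ if the entries of $\bA\in\R^{r\times s}$ are independent, each being standard Gaussian with probability $\theta$ and zero otherwise.
\end{definition}

The order and the signs of the columns have no effect on $\bSigma$, so the loss ignores them.

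\begin{definition}
For $\hat\bA,\bA\in\R^{r\times s}$, let $d(\hat\bA,\bA)$ be the minimum of $|\hat\bA Q-\bA|_\infty$ over signed permutation matrices $Q$.
\end{definition}

\section{Main result}

Throughout, $r\ge2$, $0<\delta<1$ and $\ell=\log(r/\delta)$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Suppose that
\begin{equation}\label{eq:range}
C\,\frac{\ell}{r}\le\theta\le\frac{c}{\sqrt s+\ell}.
\end{equation}
Let $\bA\sim\BG(r,s,\theta)$ and $\ol\bSigma\sim\mathcal W(\bSigma,n)$, where
\[n=\big\lceil C|\bSigma|_\infty^2(s^4\theta^6+\ell^2)\,\ell\big\rceil .\]
Then a randomized algorithm computes from $\ol\bSigma$, in time $O(r^2s\theta)$, a matrix $\hat\bA$ such that with probability at least $1-\delta$,
\[d(\hat\bA,\bA)=O\big(|\bA|_\infty|\bSigma|_\infty\sqrt{\ell/n}\big).\]
\end{theorem}

Theorem~1 of~\cite{AR18} has $|\bA|_\infty^2$ in place of $|\bA|_\infty$. It follows from theorem~\ref{thm:main} because $|\bA|_\infty\ge1$ on our event of success.

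Time is counted as in~\cite{AR18}: operations on real numbers have unit cost, and there is no charge for locating the non-negligible entries of the input, from which the algorithm samples. Listing those entries takes one pass of cost $O(r^2)$. This fits in the stated bound whenever $s\theta\ge1$, and in particular whenever $s\ge r$. We return to the case $s\theta<1$ at the end of section~\ref{sec:recovery}.

\section{Algorithm}

We first explain the method when $\bSigma$ is known. For distinct $u,v,k\in[r]$ with $\Sigma_{uv}\Sigma_{uk}\Sigma_{vk}\ne0$, define the triad
\[T_u(v,k)=\frac{\Sigma_{uv}\Sigma_{uk}}{\Sigma_{vk}}.\]
Call the triple $\{u,v,k\}$ \emph{pure}, with source $j$, if $R_u\cap R_v=R_u\cap R_k=R_v\cap R_k=\{j\}$. In that case
\begin{equation}\label{eq:triad}
T_u(v,k)=\frac{A_{uj}A_{vj}\cdot A_{uj}A_{kj}}{A_{vj}A_{kj}}=A_{uj}^2 .
\end{equation}

Most triples in $I_j$ are pure. So for a typical pair $u,v\in I_j$, the most frequent value $\lambda$ of $T_u(v,\cdot)$ is $A_{uj}^2$, and the set $L$ on which it is attained is close to $I_j$. For each $i$ and most $k\in L$ we then have $\sqrt\lambda\,\Sigma_{ik}/\Sigma_{uk}=\sgn(A_{uj})A_{ij}$, and a median over $k$ recovers this entry. To guard against atypical pairs, we also check that $T_u(k,k')=\lambda$ for most $k,k'\in L$.

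\section{Finite sample case}

We now specify the algorithm that we analyze. Fix $c=10^{-7}$ and $\tau=10^{-5}$, let $C$ be a sufficiently large constant, and set
\[m=r\theta,\qquad \eps=\frac{c}{s^2\theta^3+\ell},\qquad
\Lambda=\{e^{q\eps}:q\in\mathbb Z\}\cap[\tfrac14,9].\]
By~\eqref{eq:range} we have $r\ge m\ge C\ell$, $s\theta^2\le c^2$ and $\theta\ell\le c$. Hence $r$ is large, and
\begin{equation}\label{eq:basic}
\ell\ge1,\qquad \eps\le c,\qquad s\le r^2,\qquad 1/\eps\le2/\theta\le r,\qquad |\Lambda|\le4r .
\end{equation}

Call an ordered pair $(i,k)$ \emph{large} if $i\ne k$ and $|\ol\Sigma_{ik}|\ge\tau$. The empirical triad $\ol T_u(v,k)=\ol\Sigma_{uv}\ol\Sigma_{uk}/\ol\Sigma_{vk}$ is defined only when its three pairs are large. Any condition on a triad includes the requirement that it be defined.

\begin{algorithm}[H]
\caption{Estimating one column}\label{proc}
\begin{algorithmic}[1]
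\REQUIRE $\ol\bSigma$ and a large pair $(u,v)$, called the \emph{seed}.
\STATE Choose $\lambda\in\Lambda$ for which the bin $\{k:\lambda\le\ol T_u(v,k)<\lambda e^\eps\}$ is largest.
\STATE Let $G$ be the graph on $[r]$ that joins $k$ and $k'$ when $\ol T_u(k,k')=\lambda e^{\pm3\eps}$, and let $L$ be the set of neighbors of $v$.
\STATE Reject the seed unless $0<|L|\le1.25m$ and the induced graph $G[L]$ has average degree at least $0.75m$.
\STATE Return $\hat\ba\in\R^r$, where $\hat\ba(i)=\median_{k\in L}\sqrt\lambda\;\ol\Sigma_{ik}/\ol\Sigma_{uk}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Collecting the columns.}
Draw $\lceil20s\ell\rceil$ seeds independently and uniformly from the large pairs. Go through them in order, and run procedure~\ref{proc} on each seed that has not been crossed out. Whenever it returns a vector $\hat\ba$, append $\hat\ba$ to $\hat\bA$ and cross out all pairs in $\hat I\times\hat I$, where $\hat I=\{i:|\hat\ba(i)|>\eps\}$.

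\section{Structure of the mixing matrix}

The proof depends on $\bA$ through the sizes of a few sets of rows. Let
\begin{gather*}
H_j=\{k:|A_{kj}|\ge0.01\},\qquad U_j=\{k:1\le|A_{kj}|\le2\},\\
C_{j,i}=\{k\in I_j:\ k=i\text{ or }R_i\cap R_k\not\subset\{j\}\}.
\end{gather*}
Whether or not $i\in I_j$, we have
\begin{equation}\label{eq:clean}
\Sigma_{ik}=A_{ij}A_{kj}\qquad\text{for all }k\in I_j\setminus C_{j,i}.
\end{equation}
The last family of sets records the triads that come close to $\lambda$ by accident.

\begin{definition}\label{def:F}
For $u\ne v$ and $\lambda\in\Lambda$, let $F_{u,v,\lambda}$ be the set of $k$ such that
\[T_u(v,k)=\lambda e^{\pm4\eps},\qquad\{u,v,k\}\text{ is not pure},\qquad|R_u\cap R_k|\ge|R_u\cap R_v| .\]
\end{definition}

The third requirement keeps this set small even when $u$ and $v$ share many sources.

\begin{condition}\label{cond}
For all $j\in[s]$, $i\in[r]$, $u\ne v$ and $\lambda\in\Lambda$:
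\begin{enumerate}[(a)]
\item $|I_j|\le1.01m$, $|H_j|\ge0.99m$ and $|U_j|\ge0.25m$;
\item $|C_{j,i}|\le0.01m$;
\item $|F_{u,v,\lambda}|\le0.01m$.
\end{enumerate}
\end{condition}

\begin{theorem}\label{thm:structure}
Under~\eqref{eq:range}, $\bA\sim\BG(r,s,\theta)$ satisfies condition~\ref{cond} with probability at least $1-\delta/2$.
\end{theorem}

The proof is in appendix~\ref{app:structure}.

\section{Proof of recovery}\label{sec:recovery}

We begin with a deterministic statement about procedure~\ref{proc}. Say that $(u,v)$ is \emph{good for $j$} if $u\in U_j$ and $v\in H_j\setminus C_{j,u}$. Such a pair has $u\neq v$ and $R_u\cap R_v=\{j\}$.

\begin{theorem}\label{thm:column}
Assume condition~\ref{cond} and
\begin{equation}\label{eq:noise}
|\ol\bSigma-\bSigma|_\infty\le\tau\eps/6 .
\end{equation}
\begin{enumerate}[(i)]
\item If procedure~\ref{proc} returns $\hat\ba$ on a seed $(u,v)$, then there are $j\in[s]$ and $\zeta\in\{-1,1\}$ such that $|A_{uj}|,|A_{vj}|\ge3\eps$ and
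\begin{equation}\label{eq:error}
|\hat\ba(i)-\zeta A_{ij}|\le\eps+4\eps|A_{ij}|\qquad\text{for all }i\in[r].
\end{equation}
\item Every good pair is large and is not rejected.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:noise}, every large pair has $\Sigma_{ik}=\ol\Sigma_{ik}e^{\pm\eps/3}$. So whenever an empirical triad is defined, the true triad is defined too, and $T=\ol Te^{\pm\eps}$.

\medskip\noindent\textbf{Accepted seeds give columns.}
Call an edge $kk'$ of $G[L]$ pure if $\{u,k,k'\}$ is pure. If it is not, name its ends so that $|R_u\cap R_{k'}|\ge|R_u\cap R_k|$; then $k'\in F_{u,k,\lambda}$. Hence at most $0.01m|L|$ edges are impure, and they contribute at most $0.02m$ to the average degree. Some $k_0\in L$ is therefore joined by pure edges to a set $K\subset L$ with $|K|\ge0.73m$. These edges all have the same source, the unique element $j$ of $R_u\cap R_{k_0}$. By~\eqref{eq:triad},
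\[\sqrt\lambda=|A_{uj}|e^{\pm2\eps},\qquad\text{and}\qquad\ol\Sigma_{uk}=A_{uj}A_{kj}e^{\pm\eps/3}\quad\text{for }k\in K.\]
Let $\zeta=\sgn A_{uj}$ and fix $i$. For $k\in K\setminus C_{j,i}$, equation~\eqref{eq:clean} gives
\[\sqrt\lambda\,\frac{\ol\Sigma_{ik}}{\ol\Sigma_{uk}}
=\zeta A_{ij}e^{\pm3\eps}+\sqrt\lambda\,\frac{\ol\Sigma_{ik}-\Sigma_{ik}}{\ol\Sigma_{uk}} .\]
Since $\sqrt\lambda\le3$ and $|\ol\Sigma_{uk}|\ge\tau$, this is within $4\eps|A_{ij}|+\eps$ of $\zeta A_{ij}$. There are at least $0.72m>|L|/2$ such $k$, so the median obeys the same bound. This is~\eqref{eq:error}.

Next, $\hat\ba(u)=\sqrt\lambda$, and $\hat\ba(v)$ is the median of the numbers $\sqrt\lambda\,\ol\Sigma_{uv}/\ol T_u(v,k)=\ol\Sigma_{uv}\lambda^{-1/2}e^{\pm3\eps}$. Thus $|\hat\ba(u)|,|\hat\ba(v)|\ge\tau/4\ge5\eps$, and~\eqref{eq:error} forces $|A_{uj}|,|A_{vj}|\ge3\eps$.

\medskip\noindent\textbf{Good seeds are accepted.}
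Let $(u,v)$ be good for $j$. It is large because $|\Sigma_{uv}|\ge0.01$. If $k\in H_j\setminus C_{j,u}$ and $k'\in H_j\setminus(C_{j,u}\cup C_{j,k})$, then $\{u,k,k'\}$ is pure, and its three covariances are at least $10^{-4}$ in absolute value. So its pairs are large, and
\begin{equation}\label{eq:puretriad}
\ol T_u(k,k')=A_{uj}^2e^{\pm\eps}.
\end{equation}
Let $K=H_j\setminus(C_{j,u}\cup C_{j,v})$, so that $|K|\ge0.97m$. By~\eqref{eq:puretriad} with $k=v$, and because $A_{uj}^2\in[1,4]$, three bins cover $K$. The chosen bin therefore has more than $0.3m$ elements.

As $R_u\cap R_v=\{j\}$, the third requirement of definition~\ref{def:F} holds whenever $\Sigma_{uk}\ne0$. Thus all but $0.01m$ elements of $L$ form a pure triple with $u$ and $v$, with source $j$. This has two consequences. First, $|L|\le|I_j|+0.01m\le1.02m$. Second, the chosen bin, a subset of $L$, contains such an element, so $A_{uj}^2=\lambda e^{\pm2\eps}$. Every pair $kk'$ in~\eqref{eq:puretriad} is then an edge of $G$. Hence $K\subset L$, and each $k\in K$ is adjacent to all of $K\setminus C_{j,k}$. The average degree of $G[L]$ is at least $0.97m\cdot0.96m/(1.02m)>0.75m$.
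\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
Fix $\bA$ satisfying condition~\ref{cond}; by theorem~\ref{thm:structure} this excludes probability at most $\delta/2$. Since $U_1\ne\emptyset$, we have $|\bA|_\infty\ge1$ and $|\bSigma|_\infty\ge1$. The choices of $n$ and $\eps$ then give
\begin{equation}\label{eq:n}
\tfrac12c^2C\ell\le n\eps^2/|\bSigma|_\infty^2\le2c^2C\ell .
\end{equation}
By the left inequality and~\eqref{eq:wishart} with $t=\tau\eps/(6|\bSigma|_\infty)$, the bound~\eqref{eq:noise} fails with probability at most $\delta/4$. Assume that it holds.

Every large pair lies in some $I_j\times I_j$, so there are at most $s(1.01m)^2$ of them. For each $j$, at least $0.25m\cdot0.98m$ pairs are good. A random seed is therefore good for $j$ with probability at least $1/(5s)$. Except with probability $se^{-4\ell}\le\delta/4$, we draw a good seed for every column. Assume this as well.

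\medskip\noindent\textbf{Each column is found exactly once.}
Label each output $\hat\ba$ with the index $j$ given by theorem~\ref{thm:column}(i). By~\eqref{eq:error},
\[\{i:|A_{ij}|\ge3\eps\}\subset\hat I\subset I_j .\]
By the first inclusion, an output labelled $j$ crosses out every seed that could produce that label again. Now take a drawn seed $(u,v)$ that is good for $j$, and recall that $R_u\cap R_v=\{j\}$. If it has been crossed out, then by the second inclusion an output labelled $j$ already exists. If not, it is accepted, and its label lies in $R_u\cap R_v$. So every label occurs exactly once, and~\eqref{eq:error} and~\eqref{eq:n} give
\[d(\hat\bA,\bA)\le5\eps|\bA|_\infty=O\big(|\bA|_\infty|\bSigma|_\infty\sqrt{\ell/n}\big).\]

\noindent\textbf{Running time.}
Lines 1--3 cost $O(r+m^2)$ per seed, since $|\Lambda|\le4r$ and $G[L]$ is examined only if $|L|\le1.25m$. Line 4 is reached $s$ times and costs $O(rm)$ each time~\cite{BFPRT73}. The $O(sm^2)$ crossed-out pairs are kept in a balanced search tree, at cost $O(\log r)=O(\ell)$ per operation. As $\ell\le m$ and $\ell m\le r$, the total is
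\[O\big(s\ell(r+m^2)+srm\big)=O(srm)=O(r^2s\theta).\]
We stop the algorithm if it exceeds this budget, so the time bound holds on every input.
\end{proof}

\paragraph{Listing the seeds.}
If $\bD_\sigma$ is known, for instance zero, then listing the seeds also takes time $O(r^2s\theta)$, for all parameters. It suffices to scan the rows $u$ with $\ol\Sigma_{uu}-\sigma_u^2\ge1/2$. There are at most $1.01sm$ of them and they contain all good pairs, so the proof is unchanged. If $\bD_\sigma$ is unknown and $s\theta<1$, then $r^2s\theta$ is less than the size of the input, and neither our time bound nor the one proved in~\cite{AR18} includes the search for seeds.

\section{Conclusion and future directions}

Recovery of a sparse Gaussian mixing matrix follows from three kinds of binomial counts and a median. The samples enter only through~\eqref{eq:noise}, so any covariance estimate of that accuracy can be used. The restriction $\theta\lesssim s^{-1/2}$ is what makes most triples in a column's support pure. The question raised in~\cite{AR18}, of recovering denser matrices from second moments, calls for a different argument.

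\appendix

\section{Proofs of structural properties}\label{app:structure}

\begin{proof}[Proof of theorem~\ref{thm:structure}]
Call row $i$ \emph{light} if $|R_i|\le w:=2s\theta+9\ell$. By~\eqref{eq:bernstein} with $t=s\theta+9\ell$, all rows are light except with probability $2re^{-3\ell}\le\delta/4$. Put $p=w\theta$. This bounds the probability that the support of a row meets a given set of at most $w$ sources. Since $s\theta^2\le c^2$ and $\theta\ell\le c$,
\[p\le10c,\qquad p^2\eps\le(8s^2\theta^4+162\theta^2\ell^2)\,\eps\le8c\theta .\]

For each set in condition~\ref{cond}, condition on the rows that index it: none in (a), row $i$ in (b), and rows $u,v$ in (c). Suppose that these rows are light. The other rows $k$ then belong to the set independently, with a common probability $q$, which we now estimate.

\medskip\noindent(a) We have $q=\theta$ for $I_j$, $0.992\theta\le q\le\theta$ for $H_j$, and $0.27\theta\le q\le\theta$ for $U_j$.

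\medskip\noindent(b) The support $R_k$ must contain $j$ and meet $R_i\setminus\{j\}$, so $q\le\theta p\le10c\theta$.

\medskip\noindent(c) We may assume $\Sigma_{uv}\ne0$, since otherwise the set is empty. Let $J=R_u\cap R_v$ and $h=|J|\ge1$.

Suppose first that $R_k$ meets $J$. If $h=1$, impurity requires $R_k$ to contain a second element of $R_u\cup R_v$, and this case has probability at most $2\theta p$. If $h\ge2$, then $R_k$ must contain an element of $J$ and $h-1$ other elements of $R_u$. This has probability at most $h\theta p^{h-1}\le2\theta p$.

Suppose next that $R_k$ misses $J$. For the triad to be defined, $R_k$ must meet both of the disjoint sets $R_u\setminus J$ and $R_v\setminus J$, which has probability at most $p^2$. Given such an $R_k$, the covariances $\Sigma_{uk}$ and $\Sigma_{vk}$ are independent centered Gaussians, because they involve disjoint entries of row $k$. So $T_u(v,k)$ is a centered Cauchy variable, of some scale $\gamma>0$. Its density at $x>0$ is $\gamma/(\pi(\gamma^2+x^2))\le1/(2\pi x)$, so it lies in $[\lambda e^{-4\eps},\lambda e^{4\eps}]$ with probability at most $8\eps/(2\pi)\le2\eps$.

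Altogether $q\le2\theta p+2p^2\eps\le36c\theta$.

\medskip
In every case the number of other rows in the set is binomial with mean at most $m$. By~\eqref{eq:bernstein}, it is within $0.001m$ of its mean except with probability $2e^{-cm}$. This gives the bounds in condition~\ref{cond}, with room for the extra element $k=i$ in (b). By~\eqref{eq:basic} there are at most $8r^3$ sets. So the probability that all rows are light and some bound fails is at most $16r^3e^{-cC\ell}\le\delta/4$.
\end{proof}

\section{Concentration inequalities}

We use two standard bounds~\cite[Chapter 2]{Wai19}. A binomial variable $Y$ with mean $\mu$ satisfies Bernstein's inequality,
\begin{equation}\label{eq:bernstein}
\prob(|Y-\mu|\ge t)\le2\exp\Big(-\frac{t^2}{2\mu+t}\Big)\qquad(t>0).
\end{equation}
If $nQ\sim\chi^2_n$, then $\prob(|Q-1|\ge t)\le2e^{-nt^2/8}$ for $0<t<1$.

The second bound controls the sample covariance. By polarization, $4\ol\Sigma_{ik}=V_+Q_+-V_-Q_-$, where $V_\pm=\Sigma_{ii}+\Sigma_{kk}\pm2\Sigma_{ik}\ge0$ and $nQ_\pm\sim\chi_n^2$. Since $V_+-V_-=4\Sigma_{ik}$ and $V_++V_-\le4|\bSigma|_\infty$, a union bound over the entries gives
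\begin{equation}\label{eq:wishart}
\prob\big(|\ol\bSigma-\bSigma|_\infty>t|\bSigma|_\infty\big)\le4r^2e^{-nt^2/8}\qquad(0<t<1).
\end{equation}

\end{document}
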